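# Reliable Agnostic Learning at the Fast Rate: The Smaller Error Determines the Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic binary classification against benchmark classifiers with false-positive mass at most $\alpha$ and false-negative mass at most $\beta\ge\alpha$. Over classes of VC dimension $d$, we show that the minimax sample complexity for accuracy $\epsilon$ and confidence $1-\delta$ is

$$
\Theta\left(\frac{\alpha+\epsilon}{\epsilon^2}\left(d\log\frac{e(\beta+\epsilon)}{\alpha+\epsilon}+\log\frac1\delta\right)\right).
$$

The case $\alpha=0$, $\beta=1$ is the reliable agnostic learning model of Kalai, Kanade and Mansour, for which the known bounds were $\Omega(d/\epsilon)$ and $\widetilde O(d/\epsilon^2)$. Its sample complexity is $\Theta((d\log(1/\epsilon)+\log(1/\delta))/\epsilon)$. A union of two hypotheses attains this order, whereas proper learners of halfspaces need $\Omega(d/\epsilon^2)$ examples. The same order holds for fully reliable learning, where the classifier may abstain. For the ordinary misclassification risk, our bound improves on the optimal first-order agnostic bound whenever $\alpha+\epsilon\ll\beta$.

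## 1 Introduction

In many automated decisions, one kind of mistake is close to unacceptable. A spam filter may let some spam through, but it should not discard legitimate mail. A small device may forward hard inputs to a server, but its own answers should be correct. Reliable agnostic learning (Kalai et al., 2012) formalizes this requirement without assumptions on the data. The learner must make almost no false positives while missing hardly more positives than the best hypothesis that makes none.

Statistically, this model is half realizable and half agnostic. The benchmark never errs on the negatives, which suggests that about $d/\epsilon$ examples suffice. It may err on a constant fraction of the positives, and comparing two such hypotheses to accuracy $\epsilon$ takes $1/\epsilon^2$ examples. The available bounds leave this quadratic gap (Gangrade et al., 2020). Behind it lies a broader question: when the two errors of the benchmark have different sizes, which one sets the rate?

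In this work, we show that the smaller error does, and that the larger one enters only through a logarithm. We start from two ideas of Kalan, Deng and Hamidi (2026) on classification with abstention. Their learner switches at random to a safe classifier, which exchanges statistical error in one criterion for a cost in another. Their lower bound hides a sign in each of many pairs of points, and its constant vanishes with the smaller of their two error levels. We use the random switch to remove every cost beyond that of such a construction.

We first prove an upper bound for all error levels. It applies the switch at each link of a chain of approximations, and once more to pass from one classifier to a union of two. We then prove a matching lower bound by replacing the pairs with larger blocks. Finally, we give a deterministic two-step learner that is optimal for reliable learning, with or without abstention.

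## 2 Related Work

Kalai et al. (2012) introduced positive and fully reliable learning, and Kanade and Thaler (2014) developed the distribution-independent theory. Both focus on computation. The closest statistical result is that of Gangrade et al. (2020), who call the problem one-sided learning and consider proper learners and deterministic labels. For false-positive tolerance $\lambda$ and excess false-negative mass $\epsilon$, they prove the bounds

$$
\widetilde O\big((\lambda^{-1}+\epsilon^{-2})(d+\log(1/\delta))\big)\qquad\text{and}\qquad\Omega\big(d/(\lambda+\epsilon)\big).
$$

We show that the term $\epsilon^{-2}$ is necessary for proper learners and disappears for improper ones.

Positive error levels are studied in Neyman–Pearson classification (Scott and Nowak, 2005; Rigollet and Tong, 2011). Kalan and Kpotufe (2024) prove $\sqrt{d/n}$ lower bounds for proper learners. Kalan, Deng and Hamidi (2026) obtain the rate $\sqrt{d/n}$, up to logarithms, for abstention under two constraints at fixed positive levels. Neither of these two papers treats level zero or determines the dependence on the level.

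Another line of work bounds the excess risk through the total error $R^*$ of the best hypothesis. Following Hanneke (2016), Hanneke et al. (2024) and Asilis et al. (2025), Mathiasen et al. (2026) attained the sample complexity $O((R^*+\epsilon)(d+\log(1/\delta))/\epsilon^2)$. This is optimal as a function of $R^*$. We use a constant-factor consequence of their theorem as a subroutine, and we go below their bound when the errors are unbalanced.

Finally, several of our tools have precedents. Correcting an empirical minimizer with a second hypothesis comes from the star algorithm of Audibert (2007). Bousquet and Zhivotovskiy (2021) used this idea to obtain fast rates when abstention costs less than $1/2$. Enumerating the labelings of a sample to build a cover is the method of Hopkins et al. (2022), and isolating small disagreement regions appears in Hanneke et al. (2024). Our lower bounds also draw on Devroye and Lugosi (1995), the sparse constructions of Massart and Nédélec (2006), and the deterministic-label constructions of Ben-David and Urner (2014).

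## 3 Problem Setting

Let $(X,Y)\sim P$ take values in $\mathcal X\times\{0,1\}$, and let $\mathcal H$ be a class of binary classifiers with VC dimension $1\le d<\infty$. We make the usual measurability assumptions. Throughout, $c,C>0$ denote universal constants that may change between occurrences.

A randomized classifier is a function $f:\mathcal X\to[0,1]$ giving the probability of predicting $1$. Its false-positive mass, false-negative mass and total error are

$$
R_0(f)=\mathbb E[f(X)\mathbf 1\{Y=0\}],\qquad R_1(f)=\mathbb E[(1-f(X))\mathbf 1\{Y=1\}],\qquad R=R_0+R_1 .
$$

Fix $0\le\alpha\le\beta\le1$ and a weight $\omega\in[0,1]$, all known to the learner. Write $L=R_1+\omega R_0$ and

$$
L^*=\inf\{L(h):h\in\mathcal H,\ R_0(h)\le\alpha,\ R_1(h)\le\beta\}. \tag{3.1}
$$

**Definition 1 (Class of distributions).** $\mathcal P_{\mathcal H}(\alpha,\beta)$ consists of the distributions for which some $h\in\mathcal H$ satisfies the constraints in (3.1).

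**Definition 2 (Accurate learner).** A learner using $n$ i.i.d. examples is *$(\epsilon,\delta)$-accurate* if, for every $P\in\mathcal P_{\mathcal H}(\alpha,\beta)$, its output satisfies with probability at least $1-\delta$

$$
R_0(\widehat f)\le\alpha+\epsilon\qquad\text{and}\qquad L(\widehat f)\le L^*+\epsilon .
$$

Positive reliable learning is the case $(\alpha,\beta,\omega)=(0,1,0)$. Allowing $\alpha>0$ gives Neyman–Pearson classification with unconditional errors. For $\omega=1$, an accurate learner is an agnostic PAC learner on the distributions whose best hypothesis has errors at most $\alpha$ and $\beta$.

## 4 Minimax Rates

This section shows that the sample complexity has the order

$$
\Psi=\frac{\alpha+\epsilon}{\epsilon^2}\left(d\log\frac{e(\beta+\epsilon)}{\alpha+\epsilon}+\log\frac1\delta\right).
$$

We begin with the learner and then turn to the lower bound.

### 4.1 Randomized Learner and Upper Bound

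Let $\gamma=\epsilon/(\alpha+\epsilon)$. The learner has three stages, specified fully in Appendix A.

1. It builds finite lists $\mathcal G_0,\dots,\mathcal G_J$ at decreasing scales. These contain a chain of classifiers ending near the benchmark's error rates, in which each link corrects only a small mass of mistakes.
2. It extends each element of $\mathcal G_0$ to an empirically best chain and stops that chain at a random link. This yields a short list of candidates.
3. Among candidates with few false positives, it takes an empirical minimizer $f_1$ of $L$. It then takes the candidate $f_2$ that recovers the most positives missed by $f_1$, and returns

$$
\widehat f=(1-\gamma)f_1+\gamma\max\{f_1,f_2\}. \tag{4.1}
$$

The switch in (4.1) adds only $O(\epsilon)$ false-positive mass. If the benchmark covers positive mass $G$ that $f_1$ misses, the switch gains about $\gamma G$. The statistical error in selecting $f_1$ grows only like $\sqrt G$, so this gain absorbs it.

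**Theorem 1 (Upper bound).** *Let $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$. Every class of VC dimension $d$ has an $(\epsilon,\delta)$-accurate learner using at most $C\Psi$ examples. When $\alpha=0$, its output is $\{0,1\}$-valued.*

The learner is improper and, for $\alpha>0$, it randomizes its predictions. Both features are needed.

**Proposition 1.** *Let $\beta=1$, $\omega=0$, $\epsilon\le10^{-4}$ and $\delta\le1/16$, and let $\mathcal H$ be the closed halfspaces of $\mathbb R^m$.*

*(i) If $\alpha=0$, every $(\epsilon,\delta)$-accurate learner that returns a halfspace, or a mixture of halfspaces, needs $n\ge c(m+\log(1/\delta))/\epsilon^2$. This holds even for deterministic labels.*

*(ii) If $m=1$ and $\epsilon<\alpha\le1/8$, every $(\epsilon,\delta)$-accurate learner with $\{0,1\}$-valued output needs $n\ge c\log(1/\delta)/\epsilon^2$.*

### 4.2 Minimax Lower Bound

**Theorem 2 (Lower bound).** *Let $\alpha\le1/8$, $\epsilon\le10^{-4}$ and $\delta\le1/16$, and consider any $(\epsilon,\delta)$-accurate learner.*

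*(i) For every class with $d\ge3$, it needs $n\ge c(\alpha+\epsilon)(d+\log(1/\delta))/\epsilon^2$.*

*(ii) It needs $n\ge c\Psi$ if $\mathcal H$ consists of the sets of at most $d$ points in an infinite domain, or of the closed halfspaces in dimension at least two.*

**Remark 1.** Put $k=(\beta+\epsilon)/(\alpha+\epsilon)$. For $\omega=1$, the first-order bound of Mathiasen et al. (2026) has order $(\beta+\epsilon)(d+\log(1/\delta))/\epsilon^2$. The quantity $\Psi$ is smaller by a factor of at least $k/\log(ek)\ge1$. Their learner needs no side information, while ours is told $\alpha$ and $\beta$. Some such information is necessary. For the two constant classifiers on one point, the best one always has an error equal to zero, yet learning takes order $\epsilon^{-2}$ examples.

The lower bound uses order $d$ blocks, each with one hidden point where positives slightly outnumber negatives. The benchmark accepts exactly the hidden points. Its false positives come from those points, and its false negatives come from all the others. Thus $\alpha$ limits the noise at the hidden points, while $k$ limits the number of decoys in a block. Searching among the decoys costs the logarithm.

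The two tolerances can also be separated.

**Corollary 1 (One-sided learning).** *Let $0<\lambda\le\epsilon\le10^{-4}$ and $\delta\le1/16$. In positive reliable learning, require $R_0(\widehat f)\le\lambda$ and $R_1(\widehat f)\le L^*+\epsilon$. Then*

$$
C\,\frac{d\log(1/\epsilon)+\log(1/\delta)}{\lambda}
$$

*examples suffice for every class. This order is necessary for the classes in Theorem 2(ii).*

## 5 Abstention Formulation and Statistical Guarantees

At level zero, with no bound on the other error, two empirical optimizations suffice. We state this for classifiers that may abstain.

Let $\mathcal F$ be a class of maps $\mathcal X\to\{0,1,\bot\}$. Suppose that, for each $y\in\{0,1\}$, the sets $\{f=y\}$ form a class of VC dimension at most $d$. Define

$$
\operatorname{err}(f)=P(f(X)\notin\{Y,\bot\}),\qquad R_{\rm amb}(f)=P(f(X)=\bot).
$$

Assume that some $f\in\mathcal F$ has zero error, and let $R^*_{\rm amb}$ be the infimum of $R_{\rm amb}$ over such $f$. Fully reliable learning is the case where each $f$ predicts when two given members of $\mathcal H$ agree. The relevant dimensions are then at most a constant multiple of that of $\mathcal H$.

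Among the members of $\mathcal F$ with no error on the sample, let $f_1$ abstain least often. Among the same members, let $f_2$ predict on the most sample points where $f_1$ abstains. Let $\widehat f$ follow $f_1$ where $f_1\ne\bot$, and $f_2$ elsewhere.

**Theorem 3 (Fully reliable learning).** *Let $n\ge d$ and $\kappa=C(d\log(en/d)+\log(1/\delta))/n$. With probability at least $1-\delta$,*

$$
\operatorname{err}(\widehat f)\le2\kappa\qquad\text{and}\qquad R_{\rm amb}(\widehat f)\le R^*_{\rm amb}+8\kappa .
$$

*Hence, for $\epsilon\le10^{-4}$ and $\delta\le1/16$, error and excess abstention at most $\epsilon$ are attained with $O((d\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ examples. For every $d$, there is a class on which every learner needs this order.*

**Remark 2.** Associate with $h\in\mathcal H$ the map $f_h$ that predicts $1$ where $h=1$ and abstains elsewhere. Then $R_0(h)=\operatorname{err}(f_h)$ and $R_1(h)=R_{\rm amb}(f_h)-P(Y=0)+R_0(h)$. Theorem 3 therefore gives a union of two hypotheses with false-positive mass at most $2\kappa$ and excess false-negative mass at most $10\kappa$. By Theorem 2, this positive reliable learner is minimax optimal.

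## 6 Conclusion

We determined the minimax sample complexity of positive and fully reliable agnostic learning up to universal constants. The positive case is one end of a formula whose other end is the optimal first-order agnostic bound. Our results are statistical, and the learner of Theorem 1 is not computationally efficient. We have not addressed adaptation to unknown error levels, the regime $\lambda\gg\epsilon$, or which classes avoid the logarithm.

## References

- J. Asilis, M. M. Høgsgaard and G. Velegkas. On agnostic PAC learning in the small error regime. *NeurIPS*, 2025.
- J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NIPS*, 2007.
- S. Ben-David and R. Urner. The sample complexity of agnostic learning under deterministic labels. *COLT*, 2014.
- S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
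- O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021.
- L. Devroye and G. Lugosi. Lower bounds in pattern recognition and learning. *Pattern Recognition*, 1995.
- A. Gangrade, D. A. E. Acar and V. Saligrama. Budget learning via bracketing. arXiv:2004.06298, 2020.
- S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 2016.
- S. Hanneke, K. G. Larsen and N. Zhivotovskiy. Revisiting agnostic PAC learning. *FOCS*, 2024.
- M. Hopkins, D. Kane, S. Lovett and G. Mahajan. Realizable learning is all you need. *COLT*, 2022.
- A. T. Kalai, V. Kanade and Y. Mansour. Reliable agnostic learning. *JCSS*, 2012. Conference version in *COLT*, 2009.
- M. M. Kalan, Y. Deng and S. Hamidi. Classification with abstention under class-conditional error constraints. arXiv:2609.22632, 2026.
- M. M. Kalan and S. Kpotufe. Distribution-free rates in Neyman–Pearson classification. arXiv:2402.09560, 2024.
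- V. Kanade and J. Thaler. Distribution-independent reliable learning. *COLT*, 2014.
- P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.
- M. E. Mathiasen, J. Qian and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.
- P. Rigollet and X. Tong. Neyman–Pearson classification, convexity and stochastic constraints. *JMLR*, 2011.
- C. Scott and R. Nowak. A Neyman–Pearson approach to statistical learning. *IEEE Transactions on Information Theory*, 2005.

# Appendix

Hats on probabilities and expectations denote empirical averages. A mean $p$ is *$\kappa$-accurate* on a sample if $|\sqrt{\widehat p}-\sqrt p|\le\sqrt\kappa$. Lemmas 1–3 are in Appendix F.

## A Proof of Theorem 1 [Upper bound]

It suffices to obtain accuracy $C\epsilon$ with probability at least $1-11\delta$. Dividing $\epsilon$ and $\delta$ by constants then changes $\Psi$ by at most a constant factor. Set

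$$
u=\alpha+\epsilon,\qquad v=\beta+\epsilon,\qquad \gamma=\epsilon/u,\qquad \Lambda=d\log(ev/u)+\log(1/\delta),
$$

so that $\Psi=\Lambda/(\gamma\epsilon)$. Let $J=\lfloor\log_2(1/\gamma)\rfloor$ and $s_j=2^{-j}u$, and note that $s_J\le2\epsilon$.

For the analysis, fix $h^*$ feasible in (3.1) with $L(h^*)\le L^*+\epsilon$. Then $R(h^*)\le2v$. Let $\mathsf{PAC}$ be the learner of Lemma 2, with constant $K\ge1$.

All samples below are independent, and each step is analyzed conditionally on the earlier ones. If no candidate remains at the end, the learner returns $0$.

### Stage 1: Construction of the lists

Run $\mathsf{PAC}$ on $\lceil(d+\log(1/\delta))/v\rceil$ examples to obtain a classifier $b$. With probability at least $1-\delta$, we have $R(b)\le3Kv$. For $0\le j\le J$, put

$$
\delta_j=2^{-j}\delta,\qquad n_j=\left\lceil\frac{d+\log(1/\delta_j)}{s_j}\right\rceil,\qquad m_j=14K(j+1)vn_j .
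$$

Adjoin to $\mathcal X$ a dummy point $x_\star$ at which every hypothesis equals $0$. This does not change the VC dimension.

**Ambiguous regions.** Draw $n_j$ examples and attach to each an independent $\operatorname{Bernoulli}(s_j/v)$ coin. For each $h\in\mathcal H$, form a modified sample. An example is kept in either of two cases:

- $b$ is wrong on it and $h$ is right;
- $b$ is right on it and its coin equals $1$.

Every other example is replaced by $(x_\star,0)$. Let $k_h$ be the output of $\mathsf{PAC}$ on the modified sample. Let $\mathcal A_j$ be the collection of regions $\{x\in\mathcal X:k_h(x)\ne b(x)\}$ for $h\in\mathcal H$. If $b$ errs on more than $m_j$ of the examples, set $\mathcal A_j=\emptyset$ instead.

For $h=h^*$, the modified sample is i.i.d. from a distribution on which $h^*$ has error at most $(s_j/v)R(h^*)\le2s_j$. With probability at least $1-\delta_j$, the output $k=k_{h^*}$ therefore satisfies

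$$
P(k\ne Y,\ b\ne Y,\ h^*=Y)+\frac{s_j}{v}\,P(k\ne Y,\ b=Y)\le3Ks_j .
$$

Let $A_j^*=\{k\ne b\}$. Outside $A_j^*$, the classifiers $k$ and $b$ err together. Inside it, exactly one of them errs. Hence

$$
P(b\ne Y,\ h^*=Y,\ X\notin A_j^*)\le3Ks_j,\qquad P(X\in A_j^*)\le3Kv+R(b)\le6Kv. \tag{A.1}
$$

**Classifiers.** For $E\subseteq\mathcal X$, let $h_E$ equal $h$ on $E$ and $b$ elsewhere. The class $\mathcal H_E=\{h_E:h\in\mathcal H\}$ has VC dimension at most $d$.

Draw $n_j$ new examples. Consider every $E=A_0\cup\dots\cup A_j$, with $A_i\in\mathcal A_i$, that contains at most $m_j$ of them. For each such $E$ and each $h\in\mathcal H$, relabel the examples by $h_E$ and run $\mathsf{PAC}$ for $\mathcal H_E$. Let $\mathcal G_j$ be the set of all outputs.

Write $E_j^*=A_0^*\cup\dots\cup A_j^*$ and $e_j=(h^*)_{E_j^*}$. Each of the events $\{b\ne Y\}$ and $\{X\in E_j^*\}$ has probability $p\le6K(j+1)v$. Since $\log(2/\delta_j)/n_j\le v$, Lemma 1 bounds its count by $n_j(2p+2v)\le m_j$, except with probability $\delta_j$. Thus neither size test removes the choices associated with $h^*$.

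The sample relabeled by $e_j$ is realizable. Except with a further probability $\delta_j$, the resulting output $g_j^*\in\mathcal G_j$ satisfies

$$
P(g_j^*\ne e_j)\le Ks_j. \tag{A.2}
$$

The total failure probability so far is at most $\delta+4\sum_j\delta_j\le9\delta$.

**The oracle chain.** For binary classifiers, define $\Delta(g,g')=P(g\ne Y,\ g'=Y)$. This quantity satisfies the triangle inequality and is at most $P(g\ne g')$.

Put $e_{J+1}=g^*_{J+1}=h^*$. Wherever $e_j\ne e_{j+1}$, we have $x\notin A_j^*$, $e_j(x)=b(x)$ and $e_{j+1}(x)=h^*(x)$. So (A.1) gives $\Delta(e_j,e_{j+1})\le3Ks_j$. Together with (A.2),

$$
\Delta(g_j^*,g_{j+1}^*)\le5Ks_j,\qquad 0\le j\le J. \tag{A.3}
$$

In particular,

$$
R_0(g_0^*)\le\alpha+10Ku\le11Ku,\qquad R_y(g_J^*)\le R_y(h^*)+10K\epsilon\quad(y=0,1). \tag{A.4}
$$

**List sizes and sample size.** Each modified or relabeled sample depends on $h$ only through its values at no more than $m_j$ points. Since $m_j\ge d$, Sauer's lemma leaves at most $(em_j/d)^d$ possibilities. Moreover,

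$$
\frac{m_j}{d}\le C(j+1)2^j\,\frac vu\left(1+\frac{\log(1/\delta_j)}d\right),
\qquad\text{so}\qquad d\log\frac{em_j}{d}\le C(j+1)\Lambda .
$$

Counting the choices of $A_0,\dots,A_j$ and of the final labeling gives

$$
|\mathcal G_j|\le\exp\big(C(j+1)^2\Lambda\big). \tag{A.5}
$$

This stage uses at most $C\Lambda\sum_{j\le J}(j+1)2^j/u\le C\Lambda4^J/u\le C\Psi$ examples.

### Stage 2: Random stopping along a chain

For a chain $\mathbf g=(g_0,\dots,g_J)\in\mathcal G_0\times\dots\times\mathcal G_J$, define the mass lost and won on class $y$ at link $j\ge1$:

$$
\ell_{y,j}=P(g_j\ne Y,\ g_{j-1}=Y=y),\qquad w_{y,j}=P(g_{j-1}\ne Y,\ g_j=Y=y).
$$

Then $R_y(g_j)-R_y(g_{j-1})=\ell_{y,j}-w_{y,j}$.

Let $\kappa_j=(j+1)^2\gamma\epsilon$ and draw $\lceil C\Psi\rceil$ examples. We require all the means $\ell_{y,j},w_{y,j}$ to be $\kappa_j$-accurate, and all $R_0(g)$ with $g\in\mathcal G_0$ to be $\kappa_0$-accurate. There are at most $4|\mathcal G_{j-1}||\mathcal G_j|$ means at level $j\ge1$. By (A.5) and Lemma 1, for $C$ large enough, level $j\ge0$ fails with probability at most $e^{-(j+1)^2\Lambda}$. These probabilities sum to at most $\delta$.

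For $1\le j\le J$, let $t_j=\gamma2^{j/2}\le1$ and $r_j=1-t_j$. Summing the series gives

$$
\sum_{j=1}^J\frac{\kappa_j}{t_j}\le\epsilon\sum_{j\ge1}(j+1)^22^{-j/2}\le67\epsilon,\qquad
\sum_{j=1}^Jt_js_{j-1}\le2\epsilon\sum_{j\ge1}2^{-j/2}\le5\epsilon. \tag{A.6}
$$

Define

$$
f_{\mathbf g}=g_0+\sum_{j=1}^Jr_j^2(g_j-g_{j-1}),\qquad
U_y(\mathbf g)=\sum_{j=1}^J\big(r_j\widehat\ell_{y,j}-r_j^3\widehat w_{y,j}\big).
$$

Since $1\ge r_1^2\ge\dots\ge r_J^2\ge0$, the function $f_{\mathbf g}$ is a mixture of $g_0,\dots,g_J$. Dropping indices, (F.1) gives

$$
r^2\ell\le r\widehat\ell+\frac\kappa t,\qquad
r^3\widehat w\le r^2w+\frac\kappa t,\qquad
r\widehat\ell\le\ell+\frac\kappa t,\qquad
(1-4t)w\le r^4w\le r^3\widehat w+\frac\kappa t .
$$

By the first two inequalities and (A.6), every chain satisfies

$$
R_y(f_{\mathbf g})\le R_y(g_0)+U_y(\mathbf g)+134\epsilon. \tag{A.7}
$$

For the oracle chain $\mathbf g^*$, (A.3) gives $w_{y,j}\le5Ks_{j-1}$. The last two inequalities, followed by (A.6) and (A.4), yield

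$$
\begin{aligned}
U_y(\mathbf g^*)&\le R_y(g_J^*)-R_y(g_0^*)+134\epsilon+100K\epsilon\\
&\le R_y(h^*)-R_y(g_0^*)+244K\epsilon.
\end{aligned}\tag{A.8}
$$

No bound on the lost masses $\ell_{y,j}$ was needed, because the random stopping pays for their estimation error. By (A.4), we also have

$$
|\widehat R_0(g_0^*)-R_0(g_0^*)|\le2\sqrt{11Ku\gamma\epsilon}+\gamma\epsilon\le8K\epsilon. \tag{A.9}
$$

Set $B=252K$. For each $g_0\in\mathcal G_0$, minimize $U_1(\mathbf g)+\omega U_0(\mathbf g)$ over chains starting at $g_0$, subject to

$$
\widehat R_0(g_0)+U_0(\mathbf g)\le\alpha+B\epsilon .
$$

Whenever this problem is feasible, add $f_{\mathbf g}$ for one minimizer to a list $\mathcal L$. Thus $|\mathcal L|\le|\mathcal G_0|\le e^{C\Lambda}$.

By (A.8) and (A.9), the chain $\mathbf g^*$ is feasible for the starting point $g_0^*$. By (A.7)–(A.9), the element $f^*\in\mathcal L$ selected for that starting point satisfies

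$$
R_0(f^*)\le\alpha':=\alpha+2B\epsilon,\qquad L(f^*)\le L(h^*)+3B\epsilon. \tag{A.10}
$$

### Stage 3: Switching to a union

Let $G(f,f')=\mathbb E[(f'(X)-f(X))_+\mathbf 1\{Y=1\}]$ and $\kappa=\gamma\epsilon$. Draw $\lceil C\Psi\rceil$ examples. By Lemma 1, with probability at least $1-\delta$, all $R_0(f)$ and $G(f,f')$ with $f,f'\in\mathcal L$ are $\kappa$-accurate.

Call $f\in\mathcal L$ *admissible* if $\widehat R_0(f)^{1/2}\le\sqrt{\alpha'}+\sqrt\kappa$. Then $f^*$ is admissible. Since $\alpha'\le2Bu$ and $\sqrt{u\kappa}=\epsilon$, every admissible $f$ satisfies

$$
R_0(f)\le(\sqrt{\alpha'}+2\sqrt\kappa)^2\le\alpha+C\epsilon,\qquad \gamma R_0(f)\le C\epsilon. \tag{A.11}
$$

Among admissible elements, let $f_1$ minimize $\widehat L$ and let $f_2$ maximize $\widehat G(f_1,\cdot)$. Return $\widehat f$ from (4.1). By (A.11),

$$
R_0(\widehat f)\le R_0(f_1)+\gamma R_0(f_2)\le\alpha+C\epsilon .
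$$

It remains to bound $L(\widehat f)$. Put

$$
G_1=G(f_1,f^*),\qquad G_2=G(f^*,f_1),\qquad G_3=G(f_1,f_2),
$$

and let $p=G_1+\omega R_0(f_1)$ and $q=G_2+\omega R_0(f^*)$. Then $L(f_1)-L(f^*)=p-q$, and the choice of $f_1$ gives $\widehat p\le\widehat q$. Apply (F.1) with $t=\gamma/4$ to each summand:

$$
(1-t)^2p\le(1-t)\widehat p+\frac{2\kappa}t\le(1-t)\widehat q+\frac{2\kappa}t\le q+\frac{4\kappa}t=q+16\epsilon .
$$

Hence $p-q\le\gamma p/2+16\epsilon$.

The choice of $f_2$ gives $\widehat G_1\le\widehat G_3$. Therefore $\sqrt{G_1}\le\sqrt{G_3}+2\sqrt\kappa$, and so $G_1\le2G_3+8\kappa$. Since $R_1(\widehat f)=R_1(f_1)-\gamma G_3$, we obtain

$$
\begin{aligned}
L(\widehat f)-L(f^*)&\le p-q-\gamma G_3+\gamma R_0(f_2)\\
&\le\frac\gamma2(G_1-2G_3)+\frac\gamma2R_0(f_1)+\gamma R_0(f_2)+16\epsilon\le C\epsilon .
\end{aligned}
$$

With (A.10), this proves $L(\widehat f)\le L^*+C\epsilon$. The total failure probability is at most $11\delta$.

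If $\alpha=0$, then $\gamma=1$ and $J=0$. In that case $\mathcal L\subseteq\mathcal G_0$, and $\widehat f=\max\{f_1,f_2\}$ is $\{0,1\}$-valued. ∎

## B Proof of Proposition 1

**Part (i).** Let $\eta=48\epsilon$, and let $z_1,\dots,z_m$ be the standard basis. For $\sigma\in\{-1,1\}^m$, let $P^\sigma$ put mass $1/2$ on the origin with label $0$, and mass $(1\pm\eta)/(4m)$ on $\pm\sigma_iz_i$ with label $1$. The halfspace $\{\langle\sigma,x\rangle\ge1\}$ has no false positives and covers positive mass $(1+\eta)/4$.

A halfspace containing $z_i$ and $-z_i$ contains the origin. So a mixture $f$ of halfspaces with $R_0(f)\le\epsilon$ satisfies

$$
f(z_i)+f(-z_i)\le1+f(0)\le1+2\epsilon. \tag{B.1}
$$

Let $\widehat\sigma_i$ be a sign $s$ maximizing $f(sz_i)$, and let $\operatorname{Ham}$ denote Hamming distance. The positive mass covered by $f$ is

$$
\frac1{4m}\sum_i\Big[f(z_i)+f(-z_i)+\eta\big(f(\sigma_iz_i)-f(-\sigma_iz_i)\big)\Big]
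\le\frac{1+2\epsilon}4+\frac\eta4\left(1-\frac{\operatorname{Ham}(\widehat\sigma,\sigma)}m\right).
$$

Accuracy requires this mass to be at least $(1+\eta)/4-\epsilon$. This forces $\operatorname{Ham}(\widehat\sigma,\sigma)\le6\epsilon m/\eta=m/8$. Since $(\sqrt{1+\eta}-\sqrt{1-\eta})^2\le2\eta^2$, Lemma 3(a) applies with $\rho=\eta^2/2$.

**Part (ii).** Take $m=1$, and move label-$0$ mass $\alpha$ from the origin to each of $\pm1$. The same halfspace has $R_0=\alpha$. A binary classifier with $R_0\le\alpha+\epsilon<2\alpha$ accepts at most one of $\pm1$. Thus $f(1)+f(-1)\le1$ replaces (B.1), and the rest of the argument is unchanged. ∎

## C Proof of Theorem 2 [Minimax lower bound]

An *$(m,D)$-configuration* consists of distinct points $x_0$ and $x_{i,k}$, for $i\in[m]$ and $k\in[D]$, with the following property. For every $\sigma\in[D]^m$, some $h_\sigma\in\mathcal H$ accepts the $m$ points $x_{i,\sigma_i}$ and rejects the other points of the configuration.

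Every class with $d\ge3$ has an $(m,2)$-configuration with $m=\lfloor(d-1)/2\rfloor\ge d/4$, by shattering. The classes in part (ii) have one for every $D$, again with $m\ge d/4$:

- For sets of at most $d$ points, take $m=d$.
- For halfspaces in $\mathbb R^{d-1}$, take $m=\lfloor(d-1)/2\rfloor$ and $x_0=0$. Let $x_{i,1},\dots,x_{i,D}$ be distinct unit vectors in the $i$th of $m$ orthogonal planes, and use $h_\sigma=\mathbf 1\{\langle x,\sum_ix_{i,\sigma_i}\rangle\ge1\}$.

**Construction of the distributions.** Let $\eta=16\epsilon$ and

$$
\rho_0=\frac{\eta^2}{\alpha+\eta}\le\frac{256\epsilon^2}{\alpha+\epsilon}.
$$

Call $x_{i,\sigma_i}$ *hidden* and the other $x_{i,k}$ *decoys*. We use two families $\{P^\sigma\}$. The table gives the masses of labels $(0,1)$ at each point, multiplied by $m$.

| Family | Block size $D$ | Hidden point | Decoy |
|---|---|---|---|
| I | $2$ | $(\alpha,\ \alpha+\eta)$ | $(\alpha+\eta,\ \alpha)$ |
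| II | $\lfloor\beta/(6(\alpha+\eta))\rfloor$ | $(\alpha,\ \alpha+\eta)$ | $(\alpha+2\eta,\ \alpha+\eta)$ |

The remaining mass is placed on $(x_0,0)$. Family II is used only when its $D$ is at least $8$. The blocks carry mass $4\alpha+2\eta<1$ in Family I, and at most $3D(\alpha+\eta)\le1/2$ in Family II.

In both families, $R_0(h_\sigma)=\alpha$. The value of $R_1(h_\sigma)$ is $\alpha$ in Family I and $(D-1)(\alpha+\eta)$ in Family II. Both are at most $\beta$, so $P^\sigma\in\mathcal P_{\mathcal H}(\alpha,\beta)$.

**Risk–Hamming reduction.** Given $f$, let $\widehat\sigma_i$ maximize $f(x_{i,k})$ over $k$. If $\widehat\sigma_i\ne\sigma_i$, then $\sum_k|f(x_{i,k})-h_\sigma(x_{i,k})|\ge1$. The classifier $h_\sigma$ is Bayes optimal, and the two label masses differ by $\eta/m$ at every block point. Hence

$$
R(f)-R(h_\sigma)\ge\frac\eta m\operatorname{Ham}(\widehat\sigma,\sigma). \tag{C.1}
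$$

On the other hand, an output meeting Definition 2 satisfies

$$
R(\widehat f)=L(\widehat f)+(1-\omega)R_0(\widehat f)\le L(h_\sigma)+\epsilon+(1-\omega)(\alpha+\epsilon)\le R(h_\sigma)+2\epsilon .
$$

Thus $\operatorname{Ham}(\widehat\sigma,\sigma)\le m/8$ with probability at least $1-\delta$ under every $P^\sigma$.

**Family I.** Changing one coordinate of $\sigma$ changes four masses. It contributes $2(\sqrt{\alpha+\eta}-\sqrt\alpha)^2/m\le2\rho_0/m$ to the squared Hellinger distance. Since $2\rho_0\le2\eta\le1/2$, Lemma 3(a) gives $n\ge c(m+\log(1/\delta))/\rho_0$. This proves (i), and the same bound for the classes in (ii).

**Family II.** Let $Q$ treat every block point as a decoy, with the remaining mass on $(x_0,0)$. This remaining mass is at least $1/2$. The distributions $P^\sigma$ and $Q$ differ only at $(x_0,0)$ and at the hidden points with label $0$. Therefore

$$
D_{\rm KL}(P^\sigma\|Q)\le\chi^2(P^\sigma\|Q)\le\frac{4\eta^2}{\alpha+2\eta}+8\eta^2\le12\rho_0. \tag{C.2}
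$$

When $D\ge8$, Lemma 3(b) gives $n\ge c\,m\log D/\rho_0$.

By the definition of $D$ in Family II, $(\beta+\epsilon)/(\alpha+\epsilon)\le1+96(D+1)$. If $D<8$, the logarithm multiplying $d$ in $\Psi$ is bounded, and Family I suffices. Otherwise it is at most $C\log D$, and the two families together give $n\ge c\Psi$. ∎

## D Proof of Corollary 1

**Upper bound.** Replace each positive example by $(x_\star,0)$ independently with probability $1-\lambda/\epsilon$. Under the resulting distribution, $R_1'=(\lambda/\epsilon)R_1$. Also $R_0'\ge R_0$, with equality on $\mathcal H$.

Apply Theorem 1 with $\alpha=\omega=0$, $\beta=\lambda/\epsilon$ and accuracy $\lambda$. The output meets both requirements, and the ratio inside the logarithm is $(\beta+\lambda)/\lambda=1+1/\epsilon$.

**Lower bound.** Use Family II with $\alpha=0$, $\eta=16\lambda$ and $D=\lfloor1/(96\epsilon)\rfloor\ge8$. Multiply all label-$1$ masses by $\epsilon/\lambda$. The blocks then carry mass at most $48D\epsilon\le1/2$.

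Inequality (C.1) now holds for the weighted risk $R_0+(\lambda/\epsilon)R_1$. A successful output has excess weighted risk at most $2\lambda$, so $\operatorname{Ham}(\widehat\sigma,\sigma)\le m/8$.

The label-$1$ masses do not depend on $\sigma$. Hence (C.2) holds with $\rho_0=\eta$, and changing one coordinate contributes $2\eta/m$ to the squared Hellinger distance. The two parts of Lemma 3 give $n\ge c(m\log D+\log(1/\delta))/\lambda$. ∎

## E Proof of Theorem 3 [Fully reliable learning]

**Upper bound.** By Sauer's lemma, $\mathcal F$ has at most $(2en/d)^{2d}$ restrictions to any $2n$ points. Consider the error events of its members, together with the events $\{f=\bot,\ f'\ne\bot\}$. This family has at most $2(2en/d)^{4d}$ traces on $2n$ examples. By Lemma 1(b), all these probabilities are $\kappa$-accurate with probability at least $1-\delta$.

Since $f_1$ and $f_2$ have no empirical error, $\operatorname{err}(\widehat f)\le\operatorname{err}(f_1)+\operatorname{err}(f_2)\le2\kappa$.

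Let $f^*\in\mathcal F$ have zero error, so that almost surely it has no error on the sample. Put

$$
G_1=P(f_1=\bot,\ f^*\ne\bot),\qquad G_2=P(f^*=\bot,\ f_1\ne\bot),\qquad G_3=P(f_1=\bot,\ f_2\ne\bot).
$$

The choices of $f_1$ and $f_2$ give $\widehat G_1\le\widehat G_2$ and $\widehat G_1\le\widehat G_3$. For $i=2,3$, it follows that $G_1\le(\sqrt{G_i}+2\sqrt\kappa)^2\le2G_i+8\kappa$. Averaging these two bounds,

$$
R_{\rm amb}(\widehat f)-R_{\rm amb}(f^*)=G_1-G_2-G_3\le8\kappa .
$$

Apply this along a fixed sequence of zero-error classifiers whose abstention probabilities tend to $R^*_{\rm amb}$.

**Lower bound.** On an infinite domain, let $\mathcal F$ contain all maps that predict each label on at most $d$ points. Use Family II with $m=d$, $\alpha=0$, $\beta=1$ and $\eta=64\epsilon$, so that $D\ge8$. The map that predicts $0$ at $x_0$, predicts $1$ at the hidden points and abstains elsewhere has zero error.

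Let $\phi(x)$ be the probability that the learned classifier predicts at $x$. Let $N_1$ be the sum of $\phi$ over the decoys, and $N_2$ the sum of $1-\phi$ over the hidden points. The error is at least $\eta N_1/m$, and the excess abstention is at least $\eta(N_2-3N_1)/m$. Success therefore forces $N_1\le m/64$ and $N_2\le m/16$.

Decoding each block by the largest value of $\phi$ gives $\operatorname{Ham}(\widehat\sigma,\sigma)\le N_1+N_2\le m/8$. As in Appendix D, Lemma 3 yields $n\ge c(d\log D+\log(1/\delta))/\epsilon$, with $D=\lfloor1/(384\epsilon)\rfloor$. ∎

## F Auxiliary Results

**Lemma 1 (Relative deviations).** *Consider an i.i.d. sample of size $n$.*

*(a) The mean of a $[0,1]$-valued variable is $\kappa$-accurate with probability at least $1-2e^{-n\kappa}$.*

*(b) Suppose a family of events has at most $\Pi$ traces on any $2n$ examples. With probability at least $1-\delta$, all their probabilities are $\kappa$-accurate for $\kappa=4\log(8\Pi/\delta)/n$.*

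*(c) If $p$ is $\kappa$-accurate, then $\widehat p\le2p+2\kappa$, and for every $t\in(0,1]$,*

$$
(1-t)p\le\widehat p+\kappa/t,\qquad(1-t)\widehat p\le p+\kappa/t. \tag{F.1}
$$

*Proof.* Part (a) follows from the Chernoff–Hoeffding bound, because the binary relative entropy satisfies $\operatorname{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$.

For (b), we use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1). They state that each of $\sup(p-\widehat p)/\sqrt p$ and $\sup(\widehat p-p)/\sqrt{\widehat p}$ exceeds $\sqrt\kappa$ with probability at most $4\Pi e^{-n\kappa/4}$. Now use $\sqrt a-\sqrt{a'}\le(a-a')/\sqrt a$ for $a>a'\ge0$.

For (c), we have $\widehat p\le(\sqrt p+\sqrt\kappa)^2\le2p+2\kappa$ and $\widehat p\ge p-2\sqrt{p\kappa}\ge(1-t)p-\kappa/t$. The last inequality in (F.1) is symmetric. ∎

**Lemma 2 (Consequence of Mathiasen et al., 2026, Theorem 1).** *There is a universal $K\ge1$ such that every class of VC dimension at most $d$ has a learner with binary output and the following guarantee. For every distribution and every $\delta\le1/2$, from $n$ examples it returns $\widehat h$ satisfying, with probability at least $1-\delta$,*

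$$
R(\widehat h)\le K\left(\inf_{h\in\mathcal H}R(h)+\frac{d+\log(1/\delta)}n\right).
$$

*Proof.* With $R^*=\inf_hR(h)$ and $a=(d+\log(1/\delta))/n$, the cited theorem gives $R(\widehat h)\le R^*+C(\sqrt{R^*a}+a)$. Use $2\sqrt{R^*a}\le R^*+a$. ∎

The learner of Asilis et al. (2025) would also serve. In Appendix A, any internal randomness is drawn once per enumeration, so equal inputs give equal outputs.

**Lemma 3 (Le Cam, Assouad and Fano bounds).** *Let $\{P^\sigma:\sigma\in[D]^m\}$ be distributions on a finite set, with $D\ge2$, and let $\delta\le1/16$. Suppose that a possibly randomized estimator based on $n$ examples has $\operatorname{Ham}(\widehat\sigma,\sigma)\le m/8$ with probability at least $1-\delta$ under every $P^\sigma$.*

*(a) Suppose that $\rho\le1/2$ and that the squared Hellinger distances satisfy*

$$
\tfrac12\sum_z\Big(\sqrt{P^\sigma(z)}-\sqrt{P^{\sigma'}(z)}\Big)^2\le\rho\operatorname{Ham}(\sigma,\sigma')/m .
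$$

*Then $n\ge c(m+\log(1/\delta))/\rho$.*

*(b) If $D\ge8$ and some $Q$ satisfies $D_{\rm KL}(P^\sigma\|Q)\le\rho$ for all $\sigma$, then $n\ge m\log D/(8\rho)$.*

*Proof.* (a) Restrict to $\sigma\in\{1,2\}^m$. By Le Cam's inequality, the two error probabilities of any test between parameters at distance $k$ sum to at least

$$
\tfrac12(1-\rho k/m)^{2n}\ge\tfrac12e^{-4n\rho k/m}.
$$

For $k=m$, the two success events are disjoint. So $2\delta\ge\frac12e^{-4n\rho}$, which gives $4n\rho\ge\frac12\log(1/\delta)$.

For $k=1$, averaging over uniform $\sigma$ shows that each coordinate is wrong with probability at least $\frac14e^{-4n\rho/m}$. The expected fraction of wrong coordinates is at most $1/8+\delta\le3/16$. Hence $4n\rho\ge m\log(4/3)$.

(b) Draw $\sigma$ uniformly. If the sample is drawn from $Q$ independently of $\sigma$, the success probability is at most $2^mD^{-7m/8}\le D^{-m/2}$. If it is drawn from $P^\sigma$, the success probability is at least $15/16$. Data processing and the inequality $\operatorname{kl}(p,q)\ge p\log(1/q)-\log2$ give

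$$
n\rho\ge\frac{15}{32}\,m\log D-\log2\ge\frac18\,m\log D .
$$

∎
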